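\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\that}{\hat{\theta}}
\newcommand{\tbar}{\bar{\theta}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf\Large A Short Proof of the Oracle Inequality for Total Variation Regularized Tensor-on-scalar Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the oracle inequality of Liu, Yan, Merikangas and Shou for tensor-on-scalar regression with a total variation (TV) penalty. The proof bounds the mean squared distance from one Gaussian image to the dual ball of the penalty, and then applies Gaussian concentration once. It needs no multipliers for the regression constraint, no maximal inequality and no union bound, and it works for every graph, design and tuning parameter. The original statement needs one correction, because it is false when there are too many covariates. Our bound has no such restriction. It yields the original inequality, with the original tuning parameter and constants, up to a number of covariates that we show is asymptotically best possible.
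\end{abstract}

\section{Introduction}

Brain images and activity curves are noisy outcomes whose neighboring entries tend to agree. To regress such outcomes on scalar covariates, \citet{liu2017} penalize the total variation of the fitted means along a graph. Suppose there are $n$ subjects and $p$ covariates, and the graph has $M$ vertices and $m$ edges. Their main result (Theorem 2, restated as Theorem D in \citealp{liu2020}) concerns the tuning parameter
\begin{equation}\label{eq:lambda}
\lambda=\rho\sigma\sqrt{\log(mnM/\delta)}.
\end{equation}
In the notation recalled below, and with $L=\log(2enM/\delta)$, it asserts that with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\|\that-\theta^*\|^2\le\inf_{\tbar\in\cV}\left\{\|\tbar-\theta^*\|^2+4\lambda\|(D_v^T\tbar)_{T^c}\|_{\ell_1}\right\}+8\lambda^2\kappa_T^{-2}|T|+64\sigma^2L .
\end{equation}

Their proof adapts that of \citet{hutter2016} for a single image. That argument and its relatives \citep{dalalyan2017,ortelli2019} use a union bound to show that all correlations between the noise and the pseudo inverse of the incidence matrix lie below $\lambda$. Two difficulties arise for \eqref{eq:original}. First, the level obtained in \citet{liu2017} is $\rho\sigma\sqrt{2\log(2emnM/\delta)}$, which exceeds $\sqrt2\lambda$. The event actually needed can fail with probability much larger than $\delta$ (Remark~\ref{rem:union}). Secondly, if the graph has $c$ connected components, then $cp$ directions are unpenalized, and their variance is missing from \eqref{eq:original}. As a result, \emph{the inequality is false without a restriction on $cp$}.

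We avoid the first difficulty by not asking the penalty to dominate the noise. The undominated part enters the bound only through its Euclidean norm, whose second moment we bound by linearity of expectation. This gives \eqref{eq:original} for all $c$ and $p$ with $64\sigma^2L$ replaced by $\sigma^2(\sqrt{cp}+\sqrt{5\log(e/\delta)})^2$. Thus \eqref{eq:original} holds as stated when $cp\le33L$ and, for fixed $\delta$, when $cp\le(64-o(1))L$. The threshold $64$ cannot be raised.

Several ingredients are borrowed. The deterministic step is the usual route to sharp oracle inequalities \citep{koltchinskii2011,hutter2016,bellec2018}, and the dimension of the unpenalized space appears in the same way in \citet{ortelli2019}. \citet{oymak2016} measure de-noising risk by the distance from the noise to a scaled subdifferential. \citet{sun2013} treat small Lasso penalties through the excess of the correlations over a threshold. \citet{bellec2016} and \citet{bellec2018} use concentration to separate the tuning parameter from the confidence level. Lemma~\ref{lem:osc} is the classical comparison principle for TV de-noising, which can also be read off the formula of \citet{chatterjee2026}. The trace identity in the proof of Lemma~\ref{lem:noise} is the theorem of \citet{foster1949} on effective resistances, which \citet{fan2018} use as penalty weights. We have not seen Lemma~\ref{lem:noise} itself elsewhere.

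Sections~\ref{sec:prep} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} compares the argument with earlier ones. All proofs are in the appendix.

\section{Preparations}\label{sec:prep}

\subsection{Notations and Operations}
We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\osc(x)=\max_kx_k-\min_kx_k$. Let $G$ be a graph with $M$ vertices, $m\ge1$ edges and $c$ components. Its incidence matrix $D=[d_1,\dots,d_m]\in\bR^{M\times m}$ has entries $1$ and $-1$ at the two ends of each edge. Let $s_1,\dots,s_m$ be the columns of the pseudo inverse $(D^T)^\dagger$, and let $P=DD^\dagger$ be the orthogonal projection onto $\range(D)$. Then
\begin{equation}\label{eq:pinv}
P=\sum_jd_js_j^T,\qquad Ps_j=s_j,\qquad DD^Ts_j=d_j,\qquad \operatorname{trace}P=M-c .
\end{equation}

We use three textbook facts about Gaussian variables. If $w\sim\cN(0,\nu^2)$, then $\bP(|w|>t)\le e^{-t^2/(2\nu^2)}$ for $t\ge0$, and integration by parts gives $\bE[w\psi(w)]=\nu^2\bE\psi'(w)$ for Lipschitz $\psi$. If $\epsilon\sim\cN(0,\sigma^2I)$ and $F$ is $\ell$-Lipschitz, then
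\begin{equation}\label{eq:conc}
F(\epsilon)\le\bE F(\epsilon)+\ell\sigma\sqrt{2\log(1/\delta)}
\end{equation}
with probability at least $1-\delta$ \citep[Theorem 5.6]{boucheron2013}.

\subsection{TV de-noising}
Fix $\lambda>0$ and let $K=\{Dz:z\in[-\lambda,\lambda]^m\}$. For $x\in\bR^M$, choose $z\in[-\lambda,\lambda]^m$ such that $Dz$ is the point of $K$ nearest to $x$, and put
\[
u(x)=x-Dz,\qquad\text{so that}\quad\|u(x)\|=\dist(x,K)\le\|x\|.
\]
By duality, $u(x)$ is the TV de-noised version of $x$. We only need the fact that changing one coordinate $z_j$ cannot decrease $\|x-Dz\|$, which gives
\begin{equation}\label{eq:opt}
(t-z_j)\,d_j^Tu(x)\le0\qquad\text{for all }j\in[m]\text{ and }|t|\le\lambda .
\end{equation}

\section{Model and Inference}\label{sec:model}

We regard $\theta\in\bR^{nM}$ as a stack of $n$ images $\theta_i\in\bR^M$. Let the design $X\in\bR^{n\times p}$ have rank $p$, and let $H=X(X^TX)^{-1}X^T$. Its diagonal entries sum to $p$, and $h=\max_iH_{ii}$ is at most $1$. Put
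\[
H_v=H\otimes I_M,\qquad D_v=I_n\otimes D,\qquad\cV=\{\theta\in\bR^{nM}:H_v\theta=\theta\}.
\]
We observe
\begin{equation}\label{eq:model}
y=\theta^*+\epsilon,\qquad\theta^*=\operatorname{vec}(\Gamma^{*T}X^T)\in\cV,\qquad\epsilon\sim\cN(0,\sigma^2I_{nM}),
\end{equation}
where $\Gamma^*\in\bR^{p\times M}$ holds the coefficient maps. The estimator of \citet{liu2017} is
\begin{equation}\label{eq:cp}
\that=\arg\min_{\theta\in\cV}\ \frac12\|y-\theta\|^2+\lambda\|D_v^T\theta\|_{\ell_1}.\tag{CP}
\end{equation}

\section{Theoretical Results}\label{sec:theory}

The bound involves two quantities from \citet{hutter2016}.

\begin{definition}[Compatibility factor]
Set $\kappa_\emptyset=1$ and, for nonempty $T\subset[nm]$,
\[
\kappa_T=\inf_{\theta:\,(D_v^T\theta)_T\ne0}\frac{\sqrt{|T|}\,\|\theta\|}{\|(D_v^T\theta)_T\|_{\ell_1}}.
\]
\end{definition}

\begin{definition}[Inverse scaling factor]
Set $\rho=\max_{j\in[m]}\|s_j\|$.
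\end{definition}

The following two lemmas concern a single image.

\begin{lemma}\label{lem:osc}
For all $x,x'\in\bR^M$, we have $\osc(u(x)-u(x'))\le\osc(x-x')$.
\end{lemma}

\begin{lemma}\label{lem:noise}
If $g\sim\cN(0,\tau^2P)$, then $\bE\|u(g)\|^2\le\tau^2(M-c)\,e^{-\lambda^2/(2\rho^2\tau^2)}$.
\end{lemma}

They lead to an oracle inequality with no condition on $\lambda$.

\begin{theorem}[Oracle Inequality]\label{th:main}
Under model \eqref{eq:model}, let $\lambda>0$, $\delta\in(0,1)$ and $\eta=(M-c)\,e^{-\lambda^2/(2h\rho^2\sigma^2)}$. With probability at least $1-\delta$, simultaneously for all $\tbar\in\cV$ and $T\subset[nm]$,
\begin{align*}
\|\that-\theta^*\|^2\le{}&\|\tbar-\theta^*\|^2+4\lambda\|(D_v^T\tbar)_{T^c}\|_{\ell_1}+8\lambda^2\kappa_T^{-2}|T|\\
&+\sigma^2\left(\sqrt{p(c+2\eta)}+2\sqrt{\log(1/\delta)}\right)^2 .
\end{align*}
\end{theorem}

The original statement is recovered by substitution.

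\begin{corollary}\label{cor:original}
For $\lambda$ as in \eqref{eq:lambda}, the last term in Theorem~\ref{th:main} is at most $\sigma^2(\sqrt{cp}+\sqrt{5\log(e/\delta)})^2$. Hence \eqref{eq:original} holds for all $T$, with probability at least $1-\delta$, whenever
\begin{equation}\label{eq:range}
\sqrt{cp}\le8\sqrt L-\sqrt{5\log(e/\delta)},
\end{equation}
and in particular whenever $cp\le33L$.
\end{corollary}

For the brain imaging data of \citet{liu2017}, where $n=770$, $M=32400$ and $c=1$, this allows more than $600$ covariates. The range \eqref{eq:range} is asymptotically best possible.

\begin{proposition}\label{prop:sharp}
Fix $\sigma>0$, $\delta\in(0,1)$ and $\gamma>64$. Let $G$ be the complete graph, $n=M$, $p=\lceil\gamma L\rceil$, $\theta^*=0$ and $|T|=1$, and let $\lambda$ be as in \eqref{eq:lambda}. Then the probability that \eqref{eq:original} holds tends to $0$ as $M\to\infty$.
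\end{proposition}

\begin{remark}\label{rem:union}
At the tuning \eqref{eq:lambda}, the penalty need not dominate the noise with probability $1-\delta$. For $n=p=m=1$ and $M=2$, the event $P\epsilon\notin K$ has probability $\bP(|\cN(0,1)|>\sqrt{\log(2/\delta)})$, which is $\delta^{1/2+o(1)}$ as $\delta\to0$. So a sharper maximal inequality would not repair the original argument.
\end{remark}

\begin{remark}
\citet{liu2017} define $\kappa_T$ for a general incidence matrix and use $T$ to index $D_v^T\tbar\in\bR^{nm}$, so we take the factor of $D_v$. One cannot instead exempt an edge in all $n$ images and count it only once. To see this, take $m=1$, $M=2$, $X=\mathbf 1_n$ and $\theta_i^*=2\lambda d_1$. With probability tending to one as $n\to\infty$, we have $\that_i=n^{-1}\sum_ky_k-\lambda d_1$. The squared error is then of order $n\lambda^2$, while the bound would be $O(\log n)$.
\end{remark}

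\section{Conclusion and Discussion}\label{sec:discussion}

The proof reduces the regression problem to one expectation for one image. Strong convexity on $\cV$ takes the place of the KKT system in \citet{liu2017}, and a single use of \eqref{eq:conc} takes the place of their $2n$ tail events. The leverages of the design and the number of edges each disappear through a trace. In particular, $\lambda=\rho\sigma\sqrt{2h\log M}$ already gives $\eta\le1$, at every confidence level.

If one is willing to enlarge $\lambda$, the union bound of \citet{hutter2016} is quicker than Lemmas~\ref{lem:osc} and~\ref{lem:noise}, but the result then concerns a different estimator. We know of no earlier complete proof at the stated tuning \eqref{eq:lambda}. Our argument uses the Gaussian law and the fact that $D$ is an incidence matrix, and we make no claim for other noise distributions or higher order penalties.

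\appendix

\section{Proofs in Section~\ref{sec:theory}}

\subsection{Proof of Lemma~\ref{lem:osc}}
\begin{proof}
Write $v=u(x)-u(x')=x-x'-D(z-z')$. Using \eqref{eq:opt} at $x$ with $t=z_j'$ and at $x'$ with $t=z_j$ gives $(z_j-z_j')\,d_j^Tv\ge0$. Let $A$ be the set of vertices where $v$ is largest. If $d_j^T\mathbf 1_A\ne0$, then $d_j^Tv$ is nonzero and has the same sign. Hence $\mathbf 1_A^TD(z-z')\ge0$, and
\[
|A|\max v=\mathbf 1_A^Tv\le\mathbf 1_A^T(x-x')\le|A|\max(x-x').
\]
Exchanging $x$ and $x'$ gives $\min v\ge\min(x-x')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
Let $w_j=s_j^Tg\sim\cN(0,\tau^2\|s_j\|^2)$, so that $g=Dw$ by \eqref{eq:pinv}. Let $\psi(t)=\operatorname{sign}(t)(|t|-\lambda)_+$. Since $u(g)=D(w-z)$, inequality \eqref{eq:opt} with $t=w_j-\psi(w_j)$ gives
\begin{equation}\label{eq:soft}
\|u(g)\|^2=\sum_j(w_j-z_j)\,d_j^Tu(g)\le\sum_j\psi(w_j)\,d_j^Tu(g).
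\end{equation}
The vector $g^{(j)}=g-w_js_j/\|s_j\|^2$ is uncorrelated with $w_j$, hence independent of it, and $\bE\psi(w_j)=0$. By Lemma~\ref{lem:osc} and integration by parts,
\begin{align*}
\bE\big[\psi(w_j)\,d_j^Tu(g)\big]
&=\bE\big[\psi(w_j)\,d_j^T\big(u(g)-u(g^{(j)})\big)\big]
\le\frac{\osc(s_j)}{\|s_j\|^2}\,\bE[w_j\psi(w_j)]\\
&=\tau^2\osc(s_j)\,\bP(|w_j|>\lambda)\le\tau^2\osc(s_j)\,e^{-\lambda^2/(2\rho^2\tau^2)}.
\end{align*}
By \eqref{eq:pinv}, $s_j$ sums to zero on each component and is harmonic except at the two ends of edge $j$. By the maximum principle, it vanishes on the other components and takes its extreme values at those ends. As $d_j^Ts_j=\|D^Ts_j\|^2\ge0$, this means $\osc(s_j)=d_j^Ts_j$. Thus $\sum_j\osc(s_j)=\operatorname{trace}P=M-c$, and taking expectations in \eqref{eq:soft} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
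The projected noise $\xi=H_v\epsilon$ has blocks $\xi_i\sim\cN(0,H_{ii}\sigma^2I_M)$. Put $a_i=(I-P)\xi_i$ and $b_i=u(P\xi_i)$. Then
\[
\xi=a+b+D_vz,\qquad a\in\ker(D_v^T),\quad b\in\range(D_v),\quad\|z\|_\infty\le\lambda .
\]
Let $F=(\|a\|^2+2\|b\|^2)^{1/2}$. The numbers $\|a_i\|$ and $\|b_i\|=\dist(P\xi_i,K)$ are $1$-Lipschitz functions of mutually orthogonal components of $\xi$, so $F$ is $\sqrt2$-Lipschitz in $\epsilon$. By Lemma~\ref{lem:noise},
\[
\bE F^2\le\sum_iH_{ii}\sigma^2(c+2\eta)=\sigma^2p(c+2\eta).
\]
Hence by \eqref{eq:conc}, with probability at least $1-\delta$,
\begin{equation}\label{eq:F}
F\le\sigma\sqrt{p(c+2\eta)}+2\sigma\sqrt{\log(1/\delta)}.
\end{equation}

The rest is deterministic. Fix $\tbar\in\cV$ and $T$, and let $\Delta=\that-\tbar$. The objective in \eqref{eq:cp} is $1$-strongly convex, so its value at $\tbar$ exceeds its minimum by at least $\frac12\|\Delta\|^2$. Substituting $y=\theta^*+\epsilon$ gives
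\[
\|\that-\theta^*\|^2-\|\tbar-\theta^*\|^2\le2\epsilon^T\Delta+2\lambda\|D_v^T\tbar\|_{\ell_1}-2\lambda\|D_v^T\that\|_{\ell_1}-\|\Delta\|^2 .
\]
Since $\Delta\in\cV$, we have $\epsilon^T\Delta=\xi^T\Delta\le(a+b)^T\Delta+\lambda\|D_v^T\Delta\|_{\ell_1}$. The triangle inequality, applied to each coordinate, gives
\[
\|D_v^T\Delta\|_{\ell_1}+\|D_v^T\tbar\|_{\ell_1}-\|D_v^T\that\|_{\ell_1}\le2\|(D_v^T\Delta)_T\|_{\ell_1}+2\|(D_v^T\tbar)_{T^c}\|_{\ell_1}.
\]
Split $\Delta=\Delta'+\Delta''$ orthogonally, with $\Delta'\in\ker(D_v^T)$ and $\Delta''\in\range(D_v)$. Then $\|(D_v^T\Delta)_T\|_{\ell_1}\le\kappa_T^{-1}\sqrt{|T|}\,\|\Delta''\|$. Combining these bounds and using $2\alpha t-t^2\le\alpha^2$, we obtain
\begin{align*}
&\|\that-\theta^*\|^2-\|\tbar-\theta^*\|^2-4\lambda\|(D_v^T\tbar)_{T^c}\|_{\ell_1}\\
&\qquad\le2\|a\|\,\|\Delta'\|-\|\Delta'\|^2+2\big(\|b\|+2\lambda\kappa_T^{-1}\sqrt{|T|}\big)\|\Delta''\|-\|\Delta''\|^2\\
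&\qquad\le\|a\|^2+\big(\|b\|+2\lambda\kappa_T^{-1}\sqrt{|T|}\big)^2\ \le\ F^2+8\lambda^2\kappa_T^{-2}|T| .
\end{align*}
The theorem follows from \eqref{eq:F}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}
\begin{proof}
We have $h\le1$, $p\le n$ and $M-c=\operatorname{rank}D\le\sqrt{mM}$. Therefore
\[
\eta\le(M-c)\sqrt{\delta/(mnM)}\le1/\sqrt p,\qquad p(c+2\eta)\le cp+2\sqrt p\le(\sqrt{cp}+1)^2 .
\]
By the Cauchy--Schwarz inequality, $1+2\sqrt{\log(1/\delta)}\le\sqrt{5\log(e/\delta)}$. This proves the first claim, and \eqref{eq:range} makes that bound at most $64\sigma^2L$. Finally, $cp\le33L$ implies \eqref{eq:range}, because $\log(e/\delta)\le L$ and $\sqrt{33}+\sqrt5<8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
The matrix $Q=H\otimes(I-P)$ is the orthogonal projection onto $\cV\cap\ker(D_v^T)$ and has rank $cp=p$. Moving $\that$ along this subspace preserves both the constraint and the penalty, so $Q(y-\that)=0$. Thus
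\[
\|\that-\theta^*\|^2\ge\|Q(\that-\theta^*)\|^2=\|Q\epsilon\|^2\sim\sigma^2\chi^2_p,
\]
and $\chi^2_p/L\to\gamma$ in probability. On the complete graph $s_j=d_j/M$, so $\rho^2=2/M^2$ and $\lambda\to0$. Also $\kappa_T^{-2}|T|=2$, and the infimum in \eqref{eq:original} is $0$. The right side of \eqref{eq:original} is therefore $64\sigma^2L+o(1)$, and $\gamma>64$ gives the claim.
\end{proof}

\end{document}
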